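# Leverage in Multivariate Rough Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the univariate Rough Fractional Stochastic Volatility model, the correlation between price and volatility shocks, or leverage, is a free parameter in $[-1,1]$. We ask whether it stays free when the log-volatilities of several assets follow the multivariate fractional Ornstein–Uhlenbeck process of Dugo, Giorgio and Pigato. It does so only if that process is causal.

We determine the values of leverage that are compatible with absence of arbitrage. They are described by one linear matrix inequality, which is sharp and holds for all semimartingale prices in any filtration. The largest leverage of each asset is an explicit function of the volatility parameters. The same constraint bounds short-maturity option-implied skewness.

For a non-causal pair, and for a generic system with an even number of assets, we also show that leverage averages to zero across time scales unless the market holds information that improves volatility forecasts.

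## 1 Introduction

We study the model of Dugo, Giorgio and Pigato (2024b), in which the log-volatilities of $N$ assets form a multivariate fractional Ornstein–Uhlenbeck (mfOU) process. Each component is the log-volatility of the Rough Fractional Stochastic Volatility (RFSV) model of Gatheral, Jaisson and Rosenbaum (2018). The components are linked by a correlation matrix $\rho$ and an asymmetry matrix $\eta$. Those authors estimate $\eta$ freely, and then restrict it to its "causal" value in order to compute spillovers. Bibinger, Yu and Zhang (2025) forecast with the time-reversible choice $\eta=0$, which is not causal when correlated components have different Hurst exponents.

Neither paper specifies how prices depend on volatility shocks. In one dimension this step is routine: the price is correlated with the Brownian motion that drives the volatility. The correlation generates the implied volatility skew, and values as strong as $-0.9$ are used (Bayer, Friz and Gatheral 2016). We ask how much leverage a given multivariate volatility system can carry.

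There is an obstruction. Outside the causal case, the past of the other volatilities predicts the future shocks of a given volatility, equally well at every time scale. A price that follows those shocks too closely becomes predictable too.

**Contribution:** We collect $(H,\rho,\eta)$ in a Hermitian matrix $G=R+\mathrm iJ$, which is real exactly in the causal case. We prove that a leverage matrix $L$ and a return correlation matrix $C$ occur in an arbitrage-free market if and only if
$$\begin{pmatrix}G&L\\L^T&C\end{pmatrix}\ge0 .$$
For necessity, prices need only be semimartingales. They may have drifts, jumps, and non-Gaussian or non-stationary dependence on the volatilities. In particular, the leverage $\ell_i$ of asset $i$ satisfies the sharp bound
$$\ell_i^2\le1-[JR^{-1}J^T]_{ii}.$$
Above this bound we exhibit a predictor of the returns. We then find the much smaller set that is attainable when returns do not help to forecast volatility, and we carry the constraint over to option prices.

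To our knowledge this question has not been considered. Multi-asset Volterra models, such as those in Fukasawa, Maeda and Ogiwara (2026), start from a joint Brownian motion and do not prescribe the law of the volatilities. The closest work is Hayashi and Koike (2017). They drive *prices* by Brownian motions with a general cross-spectrum, so that the semimartingale property is lost, and they recover absence of arbitrage through frictions. Here the cross-spectrum belongs to non-traded quantities, and we identify what frictionless prices can do.

Itkin (2026) derives no-arbitrage restrictions on the memory kernel of a single-asset model. Fukasawa (2021, and its revision) relates the *exponent* of the skew to the regularity of volatility. Our Proposition 5 gives the sharp *constant* for the skewness of the risk-neutral distribution.

**Outline:** Section 2 sets up volatilities and prices. Section 3 characterizes the attainable leverage. Section 4 treats markets in which returns do not forecast volatility, and Section 5 treats options. Section 6 evaluates the bounds, and Section 7 concludes. The longer proofs are in the Appendix.

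## 2 The Model

### 2.1 Volatilities

Let $W=(W^1,\dots,W^N)$ be a multivariate fractional Brownian motion (mfBm) on $\mathbb R$ with parameters $H\in(0,1)^N$, $\rho$, $\eta$ and $\operatorname{Var}W^i_1=1$. The log-spot volatilities are given by the stationary mfOU process (Dugo, Giorgio and Pigato 2024a)
$$Y^i_t=\mu_i+\nu_i\int_{-\infty}^te^{-\alpha_i(t-s)}dW^i_s,\qquad \alpha_i,\nu_i>0 .$$
We write $\mathcal F^Y_t=\sigma(Y_s:-\infty<s\le t)$ and
$$H_{ij}=H_i+H_j,\qquad c_i=\sqrt{\Gamma(2H_i+1)\sin\pi H_i},\qquad\kappa_i=\frac{c_i}{\Gamma(H_i+\frac32)} .$$

Each component has its own Brownian driver $B^i$ (Mandelbrot and Van Ness 1968). With $B^i(f)=\int f\,dB^i$,
$$W^i_v-W^i_u=B^i(m^i_{u,v}),\qquad m^i_{u,v}(s)=\frac{c_i}{\Gamma(H_i+\frac12)}\Big((v-s)_+^{H_i-\frac12}-(u-s)_+^{H_i-\frac12}\Big).\tag{1}$$
This representation is causally invertible: the functions $m^i_{u,v}$ with $u<v\le t$ span a dense subspace of $L^2(-\infty,t]$ (see Pipiras and Taqqu 2002). Hence $\mathcal F^Y_t$ is generated by the increments of $B$ up to time $t$.

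Define
$$G_{ij}=\frac{\Gamma(H_{ij}+1)}{c_ic_j}\Big(\rho_{ij}\sin\frac{\pi H_{ij}}2+\mathrm i\,\eta_{ij}\cos\frac{\pi H_{ij}}2\Big)e^{\mathrm i\pi(H_i-H_j)/2}.\tag{2}$$
If $H_{ij}=1$, replace $\eta_{ij}\cos(\pi H_{ij}/2)$ by $\pi\tilde\eta_{ij}/2$, in the notation of Amblard et al. (2013). Write $G=R+\mathrm iJ$, where $R$ is real symmetric with unit diagonal and $J$ is real antisymmetric.

By Theorem 7 and Proposition 9 of Amblard et al. (2013), the parameters are admissible if and only if $G\ge0$, and
$$\mathbb E[W^i_sW^j_t]=\frac{c_ic_j}{\pi}\operatorname{Re}\int_0^\infty\frac{(e^{\mathrm i\lambda s}-1)(e^{-\mathrm i\lambda t}-1)}{\lambda^{H_{ij}+1}}\,e^{-\mathrm i\pi(H_i-H_j)/2}\,G_{ij}\,d\lambda .$$
We assume throughout that $G>0$, that is, the parameters are interior to the admissible set.

Since $\int e^{\mathrm i\lambda s}m^i_{0,t}(s)\,ds=c_i(e^{\mathrm i\lambda t}-1)(\mathrm i\lambda)^{-H_i-1/2}$, Plancherel's theorem and density give
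$$\mathbb E[B^i(f)B^j(g)]=R_{ij}\langle f,g\rangle-J_{ij}\langle f,\mathcal Tg\rangle .\tag{3}$$
Here $\langle f,g\rangle=\int fg$, and $\mathcal Tg(s)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{g(r)}{s-r}dr$ is the Hilbert transform, with Fourier multiplier $-\mathrm i\operatorname{sgn}\lambda$.

Thus $B$ is an $N$-dimensional Brownian motion only when $J=0$. For $H_{ij}\neq1$, the equation $J_{ij}=0$ reads
$$\eta_{ij}=-\rho_{ij}\tan\frac{\pi H_{ij}}2\,\tan\frac{\pi(H_i-H_j)}2 ,$$
which is the causal constraint. Under it, (2) reduces to the matrix $G$ in the spillover formula of Dugo, Giorgio and Pigato (2024b).

We also write $G^{-1}=A+\mathrm iA'$. Separating real and imaginary parts in $G^{-1}G=\mathrm{Id}$ gives
$$A'=-AJR^{-1},\qquad A^{-1}=R-JR^{-1}J^T.\tag{4}$$

### 2.2 Prices and leverage measurement

A *market* consists of a filtration $(\mathcal F_t)_{t\ge0}$ satisfying the usual conditions, to which $Y$ is adapted, and of prices $S^j=e^{X^j}$. We require each $X^j$ to be a semimartingale whose continuous martingale part satisfies $d\langle X^{j,c}\rangle_t=e^{2Y^j_t}dt$. Each $Z^j=\int e^{-Y^j}dX^{j,c}$ is then a Brownian motion, and $d\langle Z\rangle_t=C_t\,dt$ for a correlation matrix $C_t$.

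The semimartingale requirement is weaker than absence of arbitrage. A locally bounded adapted càdlàg price with no free lunch with vanishing risk (NFLVR) for simple strategies is a semimartingale (Delbaen and Schachermayer 1994, Theorem 7.2). Conversely, continuous local martingales satisfy NFLVR.

We measure leverage from the paths. For a compact interval $I\subset(0,\infty)$, set $C_I=|I|^{-1}\int_IC_t\,dt$ and
$$L^{ij}_\varepsilon(I)=\frac1{|I|}\int_I\frac{(Y^i_{t+\varepsilon}-Y^i_t)\;e^{-Y^j_t}(X^j_{t+\varepsilon}-X^j_t)}{\nu_i\kappa_i\,\varepsilon^{H_i+1/2}}\,dt .\tag{5}$$
This is a standardized form of the scaled realized covariation of Chen et al. (2026). With this normalization, it converges in the RFSV model to the usual correlation parameter.

We say that the market has *leverage process* $(L_t)$ if $L_\varepsilon(I)\to|I|^{-1}\int_IL_t\,dt$ in probability for every $I$. To cover markets in which no limit exists, we also average over scales, as in the order-two densities of Bedford and Fisher (1992):
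$$\bar L_\delta(I)=\frac1{\log(1/\delta)}\int_\delta^1L_\varepsilon(I)\,\frac{d\varepsilon}\varepsilon .$$

## 3 Attainable leverage

### 3.1 Characterization

Let $\mathcal K$ be the compact convex set of pairs $(L,C)$, with $L$ a real $N\times N$ matrix and $C$ a correlation matrix, such that
$$\mathbb G(L,C):=\begin{pmatrix}G&L\\L^T&C\end{pmatrix}\ge0 .$$

**Proposition 1.**

I. *In every market and for every $I$,*
$$\operatorname{dist}\big((\bar L_\delta(I),C_I),\,\mathcal K\big)\overset{p}{\to}0\qquad\text{as }\delta\to0 .$$
*If there is a leverage process, then $(L_t,C_t)\in\mathcal K$ for almost every $(t,\omega)$.*

II. *For every $(L,C)\in\mathcal K$ there is a market with continuous local martingale prices and $(L_t,C_t)\equiv(L,C)$. In it, each pair $(B^j,Z^j)$ is a planar Brownian motion with correlation $L_{jj}$.*

III. *Let $0=t_0<t_1<\dots\to\infty$, and let $x_k$ be $\mathcal F^Y_{t_k}$-measurable with finitely many values, all in $\mathcal K$. There is a market with continuous local martingale prices and $(L_t,C_t)=x_k$ on $[t_k,t_{k+1})$.*

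The proof is in Appendix A. The martingale property forces the cross-spectrum of $B$ and $Z$, averaged over scales, to be real. The imaginary part $J$ must therefore be carried by the part of $B$ that returns do not explain, and that part needs enough variance to carry it.

**Remark 1.** The set $\mathcal K$ does not depend on $\alpha$, $\nu$ or $\mu$. The drift of $Y$ is discarded in all the proofs, so they also apply to $Y^i=\mu_i+\nu_iW^i$.

### 3.2 Explicit bounds

Let $\mathcal L=\{(L_{11},\dots,L_{NN}):(L,C)\in\mathcal K\}$ be the set of attainable leverage vectors.

**Proposition 2.**

I. *A vector $\ell$ lies in $\mathcal L$ if and only if there is a real symmetric matrix $M$ with $0\le M\le G$ and $M_{ii}\ge\ell_i^2$ for all $i$.*

II. *The maximum of $|\ell_i|$ over $\mathcal L$ is*
$$\ell_i^*=\sqrt{1-[JR^{-1}J^T]_{ii}} .$$
*It equals one if and only if the causal constraint holds between asset $i$ and every other asset.*

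III. *Let $|J|=(J^TJ)^{1/2}$. Every $\ell\in\mathcal L$ satisfies $\sum_i(1-\ell_i^2)\ge\operatorname{tr}|J|$. Equality is attained if $|J|\le R$.*

IV. *If $N=2$ and $G_{12}=x+\mathrm iy$, then $(\ell^*_i)^2=1-y^2/(1-x^2)$. The largest $r$ with $(r,r)\in\mathcal L$ is given by*
$$r^2=\begin{cases}1-|y|,&|x|+|y|\le1,\\[2pt]\dfrac{1-x^2-y^2}{2(1-|x|)},&|x|+|y|>1.\end{cases}$$

*Proof.* I. If $(L,C)\in\mathcal K$, let $M=LC^+L^T$, where $C^+$ is the pseudo-inverse. Schur's criterion gives $M\le G$ and $L=LC^+C$. By Cauchy–Schwarz, $L_{ii}^2\le M_{ii}C_{ii}=M_{ii}$.

Conversely, let $D=\operatorname{diag}(\ell_i/M_{ii})$ and $D'=\operatorname{diag}(1-\ell_i^2/M_{ii})$, with $0/0=0$. Set $L=MD$ and $C=DMD+D'$. Then $L_{ii}=\ell_i$, $C_{ii}=1$, and
$$\mathbb G(L,C)=\begin{pmatrix}G-M&0\\0&D'\end{pmatrix}+\begin{pmatrix}\mathrm{Id}\\D\end{pmatrix}M\begin{pmatrix}\mathrm{Id}&D\end{pmatrix}\ge0 .$$

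II. The inequality $M\le G$ means $M^{1/2}G^{-1}M^{1/2}\le\mathrm{Id}$. Taking real parts gives $M\le A^{-1}$, so $M_{ii}\le(\ell_i^*)^2$ by (4). For sharpness, the real vector $b=A^{-1}e_i/\ell_i^*$ has $b_i=\ell_i^*$ and $b^TG^{-1}b=b^TAb=1$. Hence $bb^T\le G$. Finally, $\ell_i^*=1$ exactly when row $i$ of $J$ vanishes.

III. We use a trace inequality familiar from quantum estimation (Holevo 1982, Chapter 6). The matrix $P=G-M$ and its complex conjugate are nonnegative, and $P-\bar P=2\mathrm iJ$. The triangle inequality for the trace norm gives
$$\operatorname{tr}|J|\le\operatorname{tr}P\le\sum_i(1-\ell_i^2).$$
If $|J|\le R$, take $M=R-|J|$, for which $G-M=|J|+\mathrm iJ\ge0$.

IV. The first formula is II. The constraint on $M$ is convex and invariant under exchange of the two indices, so we may take $M_{11}=M_{22}=m$ and $M_{12}=k$. It then reads $|k|\le m$ and $1-m\ge\sqrt{(x-k)^2+y^2}$. Optimizing over $k$ gives $1-m\ge\sqrt{(|x|-m)_+^2+y^2}$, whose largest solution is the stated one. ∎

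**Remark 2.** If $J=0$, then $\mathcal L=[-1,1]^N$. A small departure $y$ from causality costs order $y^2$ for one asset, but order $|y|$ when both assets are to have the same leverage.

### 3.3 Coupling univariate models

An *RFSV asset with leverage $\ell_j$* is a solution of $dS^j=S^je^{Y^j}dZ^j$, where $(B^j,Z^j)$ is a planar Brownian motion with correlation $\ell_j$. It is arbitrage-free on its own. A *coupling* of $N$ such assets is any joint law, Gaussian or not, under which $Y$ is the given mfOU process.

**Proposition 3.**

I. *An NFLVR coupling exists if and only if $\ell\in\mathcal L$. If $\ell\notin\mathcal L$, then in every coupling some price fails to be a semimartingale in the filtration generated by the prices.*

II. *Suppose $|\ell_j|>\ell_j^*$, and put $a=R^{-1}J^Te_j$. Consider the $\mathcal F^Y_t$-measurable signal and the subsequent weighted return*
$$\xi_n=\int_{t-\varepsilon}^{t-\varepsilon/n}\frac{a^TdB_s}{\sqrt{t-s}},\qquad\zeta_n=\int_{t+\varepsilon/n}^{t+\varepsilon}\frac{dZ^j_s}{\sqrt{s-t}} .$$
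*In every coupling, uniformly in $t\ge0$ and $\varepsilon>0$,*
$$\liminf_{n\to\infty}|\operatorname{Corr}(\xi_n,\zeta_n)|\ge\sin\big(\arccos\ell_j^*-\arccos|\ell_j|\big)>0 .$$

*Proof.* I. Existence is Proposition 1.II. In any coupling, $L^{jj}_\varepsilon(I)$ depends only on $(S^j,Y^j)$. Hence $\bar L^{jj}_\delta(I)\to\ell_j$ in probability, by the proof of Proposition 1.II with $N=1$. Quadratic variation does not depend on the filtration. So if all prices were semimartingales, they would form a market, and Proposition 1.I would give $\ell\in\mathcal L$.

II. The weights are the classical near-extremizers of Hilbert's inequality. Define $\beta_n$ as $\zeta_n$ with $B^j$ in place of $Z^j$, and let $\sigma^2=1-(\ell_j^*)^2=a^TRa=(Ja)_j$. By (3), $\operatorname{Var}\xi_n=\sigma^2\log n$ and $\operatorname{Var}\beta_n=\log n$. In logarithmic variables, (3) also gives
$$|\operatorname{Cov}(\xi_n,\beta_n)|=\frac{\sigma^2}\pi\iint_{[0,\log n]^2}\frac{du\,dv}{2\cosh\frac{u-v}2}\sim\sigma^2\log n .$$
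The angle in $L^2$ between the lines spanned by $\xi_n$ and $\beta_n$ therefore tends to $\pi/2-\arccos\ell_j^*$. The angle between those spanned by $\beta_n$ and $\zeta_n$ is $\arccos|\ell_j|$. The triangle inequality for angles gives the claim. ∎

## 4 Returns as predictors of volatility

In the RFSV model, the price is built from the volatility driver and an independent noise. Past prices then add nothing to a volatility forecast. We express this property as Granger non-causality (cf. Florens and Fougère 1996):
$$\mathcal F^Y_t\subset\mathcal F_t\quad\text{and}\quad\mathbb E[Y_s\mid\mathcal F_t]=\mathbb E[Y_s\mid\mathcal F^Y_t],\qquad s\ge t\ge0 .\tag{6}$$
It holds in every construction from the history of $Y$ and independent noise. In a non-causal system it is very restrictive.

**Proposition 4.**

I. *In a market satisfying (6), $JR^{-1}\bar L_\delta(I)\overset p\to0$ for every $I$. Any leverage process satisfies $JR^{-1}L_t=0$ almost everywhere.*

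II. *If $(L,C)\in\mathcal K$ and $JR^{-1}L=0$, the market of Proposition 1.II satisfies (6).*

The proof is in Appendix B.

If $J$ is invertible, the only leverage process compatible with (6) is zero. This covers every non-causal pair, including every correlated time-reversible pair with $H_1\ne H_2$. It also covers Lebesgue-almost every $G$ when $N$ is even. When $N$ is odd, $J$ is singular, and for almost every $G$ all columns of $L_t$ lie on one fixed line.

**Remark 3.** Proposition 4 concerns the high-frequency limit and the average over scales. It does not say that $L_\varepsilon$ is small at a given sampling frequency.

## 5 Option-implied skewness

Consider a market with continuous prices. Let $\mathbb Q\sim\mathbb P$ be a local martingale measure on $[0,T]$, with $d\mathbb Q/d\mathbb P\in L^p(\mathbb P)$ for some $p>1$. The process $Y$ need not be an mfOU process under $\mathbb Q$.

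Let $\mathrm{Sk}^j_t(\tau)$ be the skewness of $X^j_{t+\tau}-X^j_t$ under $\mathbb Q$, given $\mathcal F_t$. It is determined by the prices of options with maturity $\tau$ (Bakshi, Kapadia and Madan 2003).

**Proposition 5.** *Suppose that, for every $j$, $\tau^{-H_j}\mathrm{Sk}^j_t(\tau)\to s^j_t$ in $dt\otimes\mathbb P$-measure on $(0,T)\times\Omega$ as $\tau\to0$. Then, almost everywhere,*
$$\Big(\frac{\Gamma(H_j+\frac52)}{6\nu_jc_j}\,s^j_t\Big)_{j\le N}\in\mathcal L,\qquad\text{and in particular}\qquad|s^j_t|\le\frac{6\nu_jc_j}{\Gamma(H_j+\frac52)}\,\ell^*_j .$$
*Every point of $\mathcal L$ arises in this way.*

The proof is in Appendix C. It uses the known link between third moments and leverage (Neuberger 2012; for the implied volatility skew, Alòs, León and Vives 2007).

The historical volatilities of other assets thus cap the short-dated skewness of asset $j$. For $N=1$, the result says that the RFSV model with leverage $\pm1$ is extremal among all these markets.

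## 6 Size of the bounds

### 6.1 Published estimates

Table 1 applies Proposition 2.IV to four pairs from the tables of Dugo, Giorgio and Pigato (2024b). Adding assets to a system can only lower the caps.

| Pair | $H_1,\ H_2$ | $\rho_{12}$ | $\eta_{12}$ | $G_{12}$ | One asset, $\ell^*$ | Both assets, $r$ |
|---|---|---|---|---|---|---|
| FTSE–SPX | 0.18, 0.18 | 0.88 | −0.03 | $0.88-0.05\mathrm i$ | 0.995 | 0.98 |
| FTSE–SSEC | 0.18, 0.26 | 0.31 | −0.11 | $0.30-0.17\mathrm i$ | 0.98 | 0.91 |
| KS11–SPX | 0.32, 0.18 | 0.68 | 0.08 | $0.67+0.24\mathrm i$ | 0.95 | 0.87 |
| KSE–KS11 | 0.43, 0.32 | 0.24 | −0.93 | $0.31-0.34\mathrm i$ | 0.93 | 0.81 |

*Table 1: Largest absolute leverage allowed by the published parameters.*

With these parameters, giving leverage $-0.9$ to both KS11 and SPX violates NFLVR, however the prices are coupled. This is a statement about the fitted model. The inputs are rounded and come from daily realized volatility, whereas our results concern spot volatility.

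### 6.2 Large time-reversible systems

Let $\lambda_1\ge\lambda_2$ be the two largest eigenvalues of $G$. When $\eta=0$, formula (2) shows that a leading unit eigenvector has the form $v_j=u_je^{\mathrm i\pi H_j/2}$ with $u$ real. Let $\operatorname{Var}_u(H)$ be the variance of the Hurst exponents under the weights $u_j^2$.

For $w$ with $w^TCw=1$, the number $(Lw)_i$ is the leverage between volatility $i$ and the index return $w^TdZ$.

**Proposition 6.** *If $\eta=0$, $(L,C)\in\mathcal K$ and $w^TCw=1$, then*
$$\operatorname{Var}_u(H)\sum_{i=1}^N(Lw)_i^2\le\lambda_2 .$$

*Proof.* Let $b=Lw$. Since $C\ge L^TG^{-1}L$ and $G^{-1}\ge\lambda_2^{-1}(\mathrm{Id}-vv^*)$, we have $|b|^2-|v^*b|^2\le\lambda_2$. Multiply $v$ by a phase that makes $v^*b$ real. Then
$$|v^*b|^2\le|\operatorname{Re}v|^2|b|^2\le\tfrac12(1+|v^Tv|)\,|b|^2 .$$
Finally, $1-\cos\pi x\ge2x^2$ on $[-1,1]$, so
$$1-|v^Tv|\ge\tfrac12(1-|v^Tv|^2)=\tfrac12\sum_{j,k}u_j^2u_k^2\big(1-\cos\pi(H_j-H_k)\big)\ge2\operatorname{Var}_u(H).$$
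Combining the three estimates proves the claim. ∎

Suppose the volatilities have one common factor, so that $\lambda_1$ is of order $N$ while $\lambda_2$ stays bounded. If the dispersion of the Hurst exponents stays bounded away from zero, the mean squared index leverage in the time-reversible model is $O(1/N)$. In the causal model it can equal $\lambda_1/N$.

## 7 Conclusion

The parameters that link rough volatilities across assets also decide which prices can be attached to them. The causal constraint, introduced in the mfOU model to compute spillovers, is exactly the condition under which leverage is unrestricted. Away from it, leverage and short-dated skewness are confined to an explicit convex set. For a non-causal pair, a nonzero leverage process also requires the market to forecast volatility better than the volatility history does.

Some questions remain open. We have realized constant and step leverage processes, but we have not shown that every adapted $\mathcal K$-valued process occurs. The constraint is asymptotic in the sampling frequency, and a statistical test of it would need a distribution theory for (5) with estimated spot volatility.

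## Appendix A. Proof of Proposition 1

Fix $I$. For $f\in L^2(\mathbb R)$, write
$$f_{t,\varepsilon}(s)=\varepsilon^{-1/2}f\big((s-t)/\varepsilon\big),\qquad Z^j(f)=\int_0^\infty f\,dZ^j .$$
Each of $B^i(f_{t,\varepsilon})$ and $Z^j(f_{t,\varepsilon})$ is Gaussian with variance at most $\|f\|^2$. By (1),
$$B^i\big((m^i_{u,v})_{t,\varepsilon}\big)=\varepsilon^{-H_i}(W^i_{t+\varepsilon v}-W^i_{t+\varepsilon u}).$$

Let $\Delta$ denote the increment over $[t,t+\varepsilon]$, and set
$$\tilde L^{ij}_\varepsilon=\frac1{|I|}\int_I\frac{\Delta W^i\,\Delta Z^j}{\kappa_i\varepsilon^{H_i+1/2}}\,dt,\qquad\Lambda_\delta=\frac1{\log(1/\delta)}\int_\delta^1\tilde L_\varepsilon\,\frac{d\varepsilon}\varepsilon .$$
By Cauchy–Schwarz, both are bounded in $L^2$, uniformly in $\varepsilon>0$ and $\delta$.

We shall use the following fact repeatedly. Suppose that $\zeta_t$ is $\mathcal F_{t+h_2}$-measurable, $\mathbb E[\zeta_t\mid\mathcal F_{t+h_1}]=0$ and $\mathbb E\zeta_t^2\le K$. Then $\zeta_s$ and $\zeta_t$ are orthogonal for $|t-s|\ge h_2-h_1$, so
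$$\mathbb E\Big(\frac1{|I|}\int_I\zeta_t\,dt\Big)^2\le\frac{2K(h_2-h_1)}{|I|}.\tag{7}$$

**Lemma 1.** *$L_\varepsilon(I)-\tilde L_\varepsilon\overset p\to0$ and $\bar L_\delta(I)-\Lambda_\delta\overset p\to0$.*

*Proof.* Both claims follow if there are events $E$, of probability arbitrarily close to one, such that $\mathbb E[1_E|L^{ij}_\varepsilon-\tilde L^{ij}_\varepsilon|]$ is bounded on $(0,1]$ and tends to zero.

Write $X^j=X^j_0+X^{j,c}+X^d+F$, where $X^d$ is a purely discontinuous local martingale with bounded jumps and $F$ has finite variation (Jacod and Shiryaev 2003, Section I.4). Then
$$\begin{aligned}\Delta Y^ie^{-Y^j_t}\Delta X^j-\nu_i\Delta W^i\Delta Z^j={}&(\Delta Y^i-\nu_i\Delta W^i)\Delta Z^j+\Delta Y^i\int_t^{t+\varepsilon}(e^{Y^j_s-Y^j_t}-1)\,dZ^j_s\\&+e^{-Y^j_t}\Delta Y^i(\Delta F+\Delta X^d).\end{aligned}$$
The first two terms have $L^1$ norms $O(\varepsilon^{3/2})$ and $O(\varepsilon^{H_i+H_j+1/2})$. Both are $o(\varepsilon^{H_i+1/2})$.

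For the last term, fix $T>\max I+1$ and $\gamma$ with $\max(0,H_i-\frac12)<\gamma<H_i$. Stop $X^d$ so that it is square integrable. Let $E$ be the event that the stopping occurs after $T$ and that, on $[0,T]$, the supremum of $|Y|$, the $\gamma$-Hölder norm of $Y^i$ and the total variation $\mathrm{TV}(F)$ are at most $K$. Its probability can be made arbitrarily close to one. On $E$, any process $F'$ of finite variation satisfies
$$\int_I|\Delta Y^i||\Delta F'|\,dt\le K\varepsilon^{1+\gamma}\,\mathrm{TV}(F').$$
Since $1+\gamma>H_i+\frac12$, this disposes of $F$.

A purely discontinuous square integrable martingale is an $L^2$-limit of compensated sums of finitely many jumps. So for any $\theta>0$, the stopped $X^d$ equals $F'+X'$, where $F'$ has integrable variation and $X'$ is a martingale with $\mathbb E(X'_T)^2\le\theta^2$. The last display handles $F'$. Moreover $\mathbb E\int_I|\Delta X'|^2dt\le\varepsilon\theta^2$, and hence
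$$\mathbb E\int_I|\Delta Y^i||\Delta X'|\,dt\le\mathrm{const}\cdot\theta\,\varepsilon^{H_i+1/2}.$$
Let $\varepsilon\to0$ and then $\theta\to0$. ∎

Denote the average over times and scales by
$$\mathbb A_\delta[\xi]=\frac1{\log(1/\delta)}\int_\delta^1\frac1{|I|}\int_I\xi_{t,\varepsilon}\,dt\,\frac{d\varepsilon}\varepsilon .$$
We write $\simeq$ when a difference tends to zero in $L^1$ as $\delta\to0$. The next lemma is the main step. It shows that the single real matrix $\Lambda_\delta$ determines every averaged covariance between volatility shocks and returns.

**Lemma 2.** *For all $f,g\in L^2(\mathbb R)$,*
$$\mathbb A_\delta[B^i(f_{t,\varepsilon})B^j(g_{t,\varepsilon})]\simeq R_{ij}\langle f,g\rangle-J_{ij}\langle f,\mathcal Tg\rangle,\tag{8}$$
$$\mathbb A_\delta[Z^i(f_{t,\varepsilon})Z^j(g_{t,\varepsilon})]\simeq C_I^{ij}\langle f,g\rangle,\tag{9}$$
$$\mathbb A_\delta[B^i(f_{t,\varepsilon})Z^j(g_{t,\varepsilon})]\simeq\Lambda^{ij}_\delta\langle f,g\rangle.\tag{10}$$

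*Proof.* All the expressions are bilinear, with $L^1$ norm at most a constant times $\|f\|\|g\|$, uniformly in $\delta$. It therefore suffices to take $f$ and $g$ in sets with dense span. Only small $\varepsilon$ matters, so the times $t+\varepsilon u$ below may be assumed positive.

*Proof of (8).* By (3), the law of $B$ is invariant under shifts and Brownian rescaling. The time average over $I$ thus has the law of the average of $B^i(f_{s,1})B^j(g_{s,1})$ over an interval of length $|I|/\varepsilon$. The stationary Gaussian process $s\mapsto(B^i(f_{s,1}),B^j(g_{s,1}))$ has a spectral density, so it is ergodic. The $L^1$ ergodic theorem gives (8).

*Proof of (9).* Take indicators of intervals that are either disjoint or equal. In the first case, (7) applies directly. In the second, it applies after subtracting the corresponding increment of $\langle Z^i,Z^j\rangle/\varepsilon$. The time average of that increment is $C_I^{ij}\langle f,g\rangle+O(\varepsilon)$, because $|C^{ij}_s|\le1$.

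*Proof of (10).* For intervals $U=(u,v]$ and $V$, let $\Psi(U,V)$ be the difference between the two sides of (10), with $f=m^i_{u,v}$ and $g=1_V$. It is additive in each interval. After cutting at the endpoints, there are three cases.

(a) *$U$ lies before $V$.* Then $\langle f,g\rangle=0$. Since $W$ is adapted and $Z^j$ is a martingale, (7) gives $\Psi(U,V)\simeq0$.

(b) *$U=V$, of length $h$.* Then $\langle f,g\rangle=\kappa_ih^{H_i+1/2}$. Shifting $I$ by $\varepsilon u$ costs $O(\varepsilon)$ in $L^1$, and after this shift the time average equals $\kappa_ih^{H_i+1/2}\tilde L^{ij}_{h\varepsilon}$. The logarithmic averages of $\tilde L_{h\varepsilon}$ and $\tilde L_\varepsilon$ differ by $O(|\log h|/\log(1/\delta))$ in $L^1$. Hence $\Psi(U,U)\simeq0$.

(c) *$V$ lies before $U$.* If the intervals are adjacent, then (a) and (b) give
$$\Psi(U,V)=\Psi(V\cup U,V\cup U)-\Psi(V,V)-\Psi(U,U)-\Psi(V,U)\simeq0 .$$
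If they are separated by a gap $V'$, then $\Psi(U,V)=\Psi(U,V\cup V')-\Psi(U,V')\simeq0$ by the adjacent case. ∎

*Proof of Proposition 1 – (I).* Extend Lemma 2 bilinearly to complex functions. Choose $\phi$ with $\|\phi\|=1$ whose Fourier transform is supported in $(0,\infty)$, so that $\mathcal T\phi=-\mathrm i\phi$. Let $\chi_{t,\varepsilon}\in\mathbb C^{2N}$ have entries $B^i(\phi_{t,\varepsilon})$ and $Z^j(\phi_{t,\varepsilon})$.

The matrix $\mathbb A_\delta[\bar\chi\chi^T]$ is nonnegative. Lemma 2, applied to $\bar\phi$ and $\phi$, gives
$$\mathbb A_\delta[\bar\chi\chi^T]\simeq\mathbb G(\Lambda_\delta,C_I).$$
For $\theta>0$, let $\mathcal K_\theta$ be defined like $\mathcal K$, with the condition $\mathbb G(L,C)\ge-\theta\,\mathrm{Id}$. Then $(\Lambda_\delta,C_I)\in\mathcal K_\theta$ with probability tending to one. The compact sets $\mathcal K_\theta$ decrease to $\mathcal K$, so $\operatorname{dist}((\Lambda_\delta,C_I),\mathcal K)\overset p\to0$. Lemma 1 gives the first claim.

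If there is a leverage process, then $\tilde L_\varepsilon\to|I|^{-1}\int_IL_t\,dt$ in probability. By $L^2$-boundedness the convergence holds in $L^1$, so $\Lambda_\delta$ has the same limit. Thus $|I|^{-1}\int_I(L_t,C_t)\,dt\in\mathcal K$ almost surely, for all $I$ with rational endpoints. Lebesgue's differentiation theorem gives the second claim.

*Proof of Proposition 1 – (II).* Supplement (3) with
$$\mathbb E[B^i(f)Z^j(g)]=L_{ij}\langle f,g\rangle,\qquad\mathbb E[Z^i(f)Z^j(g)]=C_{ij}\langle f,g\rangle ,$$
taking $Z$ two-sided. This bilinear form has Fourier symbol $\mathbb G(L,C)$ at positive frequencies and its complex conjugate at negative ones. It is therefore the covariance of a Gaussian process $(B,Z)$. Define $W$ by (1), and $Y$ from $W$.

Increments of $Z$ after time $t$ are uncorrelated with all increments of $(B,Z)$ before $t$, and hence independent of them. So $Z$ is a Brownian motion with correlation $C$ in the usual augmentation of $\mathcal F^Y_t\vee\sigma(Z_s:0\le s\le t)$. Let $dS^j=S^je^{Y^j}dZ^j$.

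The ergodic argument for (8) now applies to $(B,Z)$ and gives $\tilde L_\varepsilon\to L$ in $L^1$. By Lemma 1, both $L_\varepsilon(I)$ and $\bar L_\delta(I)$ tend to $L$ in probability.

*Proof of Proposition 1 – (III).* Let $\upsilon_0,\upsilon_1,\dots$ be independent uniform variables, independent of $Y$. For each value $x$ of $x_k$, construct a process $Z^{k,x}$ on $[t_k,t_{k+1}]$ as a measurable function of $\upsilon_k$ and $(Y_s)_{s\le t_{k+1}}$. Choose it so that its joint law with $(Y_s)_{s\le t_{k+1}}$ is that of $Z-Z_{t_k}$ in the market of (II) with parameter $x$.

Concatenate the processes $Z^{k,x_k}$ into a process $Z$, and define the filtration and prices as in (II). For $t_k\le s<t\le t_{k+1}$, the increment $Z^{k,x}_t-Z^{k,x}_s$ is independent of the $\sigma$-field generated by $\mathcal F^Y_s$, $(Z^{k,x}_r)_{r\le s}$ and $\upsilon_0,\dots,\upsilon_{k-1}$. That $\sigma$-field contains the event $\{x_k=x\}$ and, on this event, the whole history of $(Y,Z)$ up to $s$.

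Hence $Z$ is a martingale with the required bracket. By (II), $\tilde L_\varepsilon$ has the required limit on each piece. Times within $\varepsilon$ of the $t_k$ contribute $O(\varepsilon)$ in $L^1$, and Lemma 1 completes the proof. ∎

## Appendix B. Proof of Proposition 4

*(I).* For $f\in L^2(\mathbb R;\mathbb R^N)$, put $B(f)=\sum_iB^i(f^i)$. By (3), the covariance operator is $R-J\mathcal T$. Since $\mathcal T^2=-1$, it has the bounded inverse $A-A'\mathcal T$. Thus $f\mapsto B(f)$ is an isomorphism onto the Gaussian space of $Y$. By linearity and closure, the equality of conditional expectations in (6) holds for every element of that space.

Fix $p\in\mathbb R^N$, and set
$$h=1_{(0,1]},\qquad g=1_{(-1,0]},\qquad f=Ap\,h-A'p\,\mathcal Th .$$
Then $(R-J\mathcal T)f=p\,h$ vanishes on $(-\infty,0]$, so $B(f)$ is independent of $\mathcal F^Y_0$. Write $\mathbb E[B(f)\mid\mathcal F^Y_n]=B(f_n)$. Then $f_n$ is supported in $(-\infty,n]$, $f_n\to f$ in $L^2$, and $B(f_n)$ is also independent of $\mathcal F^Y_0$.

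By shift and scale invariance, $B((f_n)_{t,\varepsilon})$ is $\mathcal F^Y_{t+n\varepsilon}$-measurable and independent of $\mathcal F^Y_t$. By (6), it has conditional mean zero given $\mathcal F_t$. Since $Z^j(g_{t,\varepsilon})$ is $\mathcal F_t$-measurable, (7) and (10) give
$$\sum_i\langle f^i_n,g\rangle\,\Lambda^{ij}_\delta\simeq\mathbb A_\delta\big[B((f_n)_{t,\varepsilon})\,Z^j(g_{t,\varepsilon})\big]\simeq0 .$$

As $\Lambda_\delta$ is bounded in $L^1$, we may replace $f_n$ by $f$ on the left. Now $\langle h,g\rangle=0$, while $\langle\mathcal Th,g\rangle\ne0$ because $\mathcal Th<0$ on $(-1,0)$. Hence $(A'p)^T\Lambda_\delta\simeq0$ for every $p$. Since $A'$ is antisymmetric and $A$ is invertible, (4) gives $JR^{-1}\Lambda_\delta\simeq0$. Lemma 1 and Lebesgue's differentiation theorem finish the proof, as in Appendix A.

*(II).* Put $V=R^{-1}L$, so that $JV=0$, and let $Z'=Z-V^TB$. Then
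$$\mathbb E[B^i(f)Z'^j(g)]=(L-RV)_{ij}\langle f,g\rangle+(JV)_{ij}\langle f,\mathcal Tg\rangle=0 .$$
So $Z'$ is independent of $Y$, and the filtration is generated by $Y$ and $Z'$. This gives (6) before augmentation. The isomorphism above shows that $t\mapsto\mathbb E[Y_s\mid\mathcal F^Y_t]$ is right-continuous in $L^2$, so (6) also holds after augmentation. ∎

## Appendix C. Proof of Proposition 5

Fix $j$ and a compact interval $I\subset(0,T)$, and drop the index $j$. Let $\mathbb E_t$ denote expectation under $\mathbb Q$ given $\mathcal F_t$. Under $\mathbb Q$,
$$dX=e^YdZ^{\mathbb Q}-\tfrac12e^{2Y}dt$$
for a Brownian motion $Z^{\mathbb Q}$. Put
$$D_u=Y_{t+u}-Y_t,\qquad U_u=\int_t^{t+u}e^{Y_s-Y_t}dZ^{\mathbb Q}_s,\qquad V_u=\langle U\rangle_u=\int_0^ue^{2D_r}dr .$$
Then $e^{-Y_t}(X_{t+u}-X_t)=U_u-\frac12e^{Y_t}V_u$.

All $O(\cdot)$ terms below are in every $L^k(\mathbb Q)$, uniformly in $t\in I$. Hölder's inequality transfers moment bounds for functionals of $Y$ from $\mathbb P$ to $\mathbb Q$. Together with the Burkholder–Davis–Gundy inequality, this gives
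$$D_u=O(u^H),\qquad U_u=O(u^{1/2}),\qquad V_\tau=\tau+2\int_0^\tau D_u\,du+O(\tau^{1+2H}).$$
Consequently, $e^{-Y_t}(X_{t+\tau}-X_t)$ has conditional variance $\tau+O(\tau^{1+H})$ and conditional third central moment $\mathbb E_tU_\tau^3+O(\tau^{2+H})$. Since $U^3-3UV$ is a martingale,
$$\mathbb E_tU_\tau^3=3\,\mathbb E_t[U_\tau V_\tau]=6\int_0^\tau\mathbb E_t[U_uD_u]\,du+O(\tau^{3/2+2H}).$$

Let $l_t(\varepsilon)$ be the integrand of (5) with $i=j$. For small $\varepsilon$ it is bounded in $L^2(\mathbb Q)$, and $U_uD_u=\nu\kappa u^{H+1/2}l_t(u)+O(u^{1+H})$. It follows that
$$\tau^{-H}\mathrm{Sk}_t(\tau)-6\nu\kappa\int_0^1x^{H+1/2}\,\mathbb E_t\,l_t(\tau x)\,dx\to0\quad\text{in measure.}\tag{11}$$
The second term is bounded in $L^2$, so it converges to $s_t$ in $L^1(I\times\Omega,\,dt\otimes\mathbb Q)$. Applying (7) under $\mathbb Q$ to $l_t-\mathbb E_tl_t$, we obtain
$$6\nu\kappa\int_0^1x^{H+1/2}L^{jj}_{\tau x}(I)\,dx\to\frac1{|I|}\int_Is_t\,dt\qquad\text{in }L^1(\mathbb Q).$$

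Now take the logarithmic average over $\tau\in[\delta,\tau_0]$, with $\tau_0$ small and fixed. Replacing $\tau x$ by $\tau$ costs a constant times $|\log x|/\log(1/\delta)$ in $L^1(\mathbb Q)$, and this is integrable in $x$. The scales in $[\tau_0,1]$ do not affect the limit of $\bar L_\delta$. Therefore
$$\bar L^{jj}_\delta(I)\overset p\to\frac{H+\frac32}{6\nu\kappa}\,\frac1{|I|}\int_Is_t\,dt,\qquad\text{where}\quad\frac{H+\frac32}{\kappa}=\frac{\Gamma(H+\frac52)}{c}.$$
This holds for every $j$. Proposition 1.I and Lebesgue's differentiation theorem give the inclusion in $\mathcal L$.

For the converse, take the market of Proposition 1.II with $\mathbb Q=\mathbb P$. There $(W,Z)$ is Gaussian and $\Delta Z$ is independent of $\mathcal F_t$, so
$$\mathbb E_t[\Delta W^j\Delta Z^j]=L_{jj}\,\kappa_j\,\varepsilon^{H_j+1/2}.$$
By the moment estimates in Lemma 1 and above, $\mathbb E_tl_t(\varepsilon)\to L_{jj}$ in $L^1$, uniformly in $t$. Then (11) gives $s^j_t=6\nu_jc_jL_{jj}/\Gamma(H_j+\frac52)$. ∎
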